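# How Ambiguous Examples Drop Out: Function Vectors at the Global Optima of Attention for Any Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) proved that a regularized softmax attention head, trained on two equally likely noiseless tasks, forms one function vector (FV) per task and prefers unambiguous demonstrations. We extend their theorem to any number of tasks, any prior, partially ambiguous or dependent demonstrations, and cross-entropy as well as squared error. The model must be wide enough, and on each query the tasks must all agree or all disagree. Under cross-entropy, every nonconstant global optimum maps all prompts that contain an unambiguous example of a task to one vector. Below an explicit regularization level, the ambiguous examples in these prompts receive exactly zero attention. The same holds under squared error when prompts without an unambiguous example are rare. For nested ambiguity we solve the squared-error problem exactly, which gives the sharp threshold for learning in the original setting. When noise makes every demonstration ambiguous, those with interior posteriors receive expected attention $\Theta(1/n)$. A three-task counterexample shows that the attention ordering can reverse when tasks agree only partly on a query.

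## 1 Introduction

In-context learning (ICL) lets a language model carry out a task that is specified only through demonstrations (Brown et al., 2020). Much of this ability passes through a *function vector*, an activation that summarizes the demonstrated task and can be transferred to a new query (Hendel et al., 2023; Todd et al., 2024).

Wang et al. (2026) found that the heads producing this vector favor demonstrations that identify the task. They also proved a theorem for one softmax head between two nonparametric MLPs. For two tasks with binary labels, uniformly sampled prompts and squared error, every better-than-chance global optimum has two properties: the value of an unambiguous example depends only on its task, and ambiguous examples get less attention. Their proof shows that this attention is zero.

Their argument exhibits a model with two antipodal vectors that attains a lower bound on the loss. It relies on each example revealing either everything or nothing. With more tasks, an example can exclude only some candidates, and several ambiguous examples can identify the task together. No explicit optimum is then available. To our knowledge, the theorem has not been extended to this situation (see Appendix B). Our contributions are:

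1. We prove both properties for any number of tasks and any pattern of ambiguity among demonstrations, under conditions on width, queries and regularization. The proof does not compute the optimum. (Section 3)
2. We compute the optimum for nested ambiguity. This recovers the two-task theorem in every dimension, removes its uniformity assumptions, and determines when its better-than-chance hypothesis holds. (Section 4)
3. We prove that attention remains selective under noise, when no example is unambiguous. (Section 5)
4. We show that the conclusions can fail for general queries, and recover them for query-independent attention. (Section 6)

## 2 Background and Preliminaries

### 2.1 Data and Input Format

There are $K\ge2$ tasks $F_1,\dots,F_K:\mathcal X\to\mathcal Y$ on finite sets. A task $T$ is drawn from a prior $\pi$ with all $\pi_t>0$. Given $T$, a *context* $p=(e_1,\dots,e_k)$ of examples $e_i\in\mathcal X\times\mathcal Y$, with $1\le k\le n$, is drawn from an arbitrary distribution. The query $q\in\mathcal X$ is independent of $(T,p)$, and the correct answer is $F_T(q)$. We consider only examples, contexts and queries of positive probability.

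Let $C(e)$ be the set of tasks under which $e$ can occur. Like Wang et al., we include one-shot prompts: $\Pr[T=t,\ p=(e)]>0$ whenever $t\in C(e)$.

An example is *unambiguous* if $|C(e)|=1$ and *ambiguous* otherwise. A context is *resolved* if it contains an unambiguous example. Put
$$m_t=\Pr[T=t,\ p\text{ is resolved}].$$

A query is *separating* if its $K$ answers are distinct, and *trivial* if they are all equal. Except in Section 6, every query is of one of these kinds, and separating queries have total probability $\delta>0$. For two tasks there are no other kinds. Inputs of demonstrations are not restricted in this way.

### 2.2 Model

A model of width $d$ has values $\psi(e)\in\mathbb R^d$, attention weights $a_i$, and a Lipschitz readout $\phi$. It outputs
$$\phi\big(q,z(p,q)\big),\qquad z(p,q)=\sum_{i=1}^k a_i\,\psi(e_i).$$

To handle infinite logits, we give each pair $(q,e)$ a rank and a finite logit $\alpha(q,e)$. The weights $a_i$ are the softmax of $\alpha$ over the examples of highest rank in $p$, and are zero elsewhere. These are exactly the limits of ordinary softmax weights. Indeed, adding a large multiple of the rank to the logit approximates them. Conversely, any sequence of logits has a subsequence on which all differences converge in $[-\infty,\infty]$, and the limits define ranks and logits.

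The readout has one coordinate for each distinct answer among $F_1(q),\dots,F_K(q)$. At a separating query we index coordinates by tasks, so the target is the basis vector $\mathbf 1_t\in\mathbb R^K$. The error of an output $f$ is
$$\ell_t(f)=\|f-\mathbf 1_t\|^2\quad\text{(squared error)}\qquad\text{or}\qquad \ell_t(f)=-\log\operatorname{softmax}(f)_t\quad\text{(cross-entropy)}.$$
The *predicted distribution* is $o=f$ or $o=\operatorname{softmax}(f)$, respectively. Both errors are smooth and convex with infimum zero. Their gradients are $2(o-\mathbf 1_t)$ and $o-\mathbf 1_t$.

### 2.3 Objective Function

We use the regularizers of Wang et al. For $\tau,\eta>0$,
$$\mathcal L=\mathbb E[\text{error}]+\tau R^2+\eta L,\qquad R=\max_e\|\psi(e)\|,\qquad L=\max_q\operatorname{Lip}\phi(q,\cdot).$$
All norms are Euclidean. Write
$$B=LR,\qquad \kappa=3(\tau\eta^2/4)^{1/3},\qquad \mathbb B=\{z\in\mathbb R^d:\|z\|\le R\}.$$

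An *optimum* is a global minimizer of $\mathcal L$ at the given width. It is *nonconstant* if $L>0$, as every better-than-chance optimum is. A width is *sufficient* if no model of any other width has lower loss than its optima. We will see that $d\ge K+N-1$ is always sufficient, where $N$ is the number of ambiguous examples. Appendix A checks that the setting of Wang et al. is a special case of ours.

### 2.4 Two Reductions

We use Kirszbraun's theorem (1934): an $L$-Lipschitz map from a subset of one Euclidean space into another extends to an $L$-Lipschitz map on the whole space. It therefore suffices to define a readout on the aggregates that occur.

**Lemma 1.**

(a) An optimum exists at every width.

(b) Every model can be replaced by one with the same predictions and penalty $\kappa B^{2/3}$. Every optimum has this penalty and satisfies $2\tau R^2=\eta L$.

(c) Take an optimum and a separating query $q$. Using the attention and readout of $q$ at all separating queries, and correct constant readouts at trivial queries, gives an optimum with the same $\psi$ and $L$.

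*Proof.* (a) Along a minimizing sequence, $R$ and $L$ are bounded and the attention weights lie in a compact set. The vectors $\phi(q,0)$ are also bounded, because every candidate answer has positive probability. (For cross-entropy, first shift their coordinates to sum to zero.) Apply Arzelà–Ascoli.

(b) Replacing $\psi$ by $c\psi$ and $\phi(q,z)$ by $\phi(q,z/c)$ preserves $B$ and the predictions. For $B>0$, minimize $\tau R^2+\eta B/R$ over $R$. For $B=0$, use zero values and constant readouts.

(c) Correct constant readouts cost nothing at trivial queries. All separating queries have the same expected error, since otherwise copying the best one would lower the loss. Copying any one of them therefore preserves the error and does not raise $L$. By optimality, it does not lower $L$ either. ∎

Under squared error, projecting the readout onto the probability simplex does not raise $L$ and strictly improves any prediction outside the simplex. So the predictions of an optimum lie in the simplex, and we may assume that its entire readout does.

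All predictions at $q$ lie in the closed ball $\operatorname{Ball}(\phi(q,0),B)$. This leads to an auxiliary objective, defined for $a>0$, $c\in\mathbb R^K$ and $B\ge0$:
$$J_a(c,B)=a\sum_t\pi_t\operatorname{dist}\big(\mathbf 1_t,\operatorname{Ball}(c,B)\big)^2+\kappa B^{2/3}.$$
It is continuous and coercive.

**Lemma 2.** Let $(c,B)$ minimize $J_a$, and let $\Pi$ be the projection onto $\operatorname{Ball}(c,B)$. Then $c$ lies in the simplex, and the ball contains $\pi$ but no $\mathbf 1_t$. If $B>0$, the points $\Pi\mathbf 1_t$ are distinct and $\pi$ is interior to the ball. If $\pi$ is uniform, then $c=\pi$.

*Proof.* If $B=0$, then $c=\pi$ and we are done. Otherwise $J_a$ is differentiable at $(c,B)$. Put $\omega_t=\pi_t(1-B/\|\mathbf 1_t-c\|)$ if $\mathbf 1_t$ is outside the ball, and $\omega_t=0$ otherwise. Then $\pi_t(\mathbf 1_t-\Pi\mathbf 1_t)=\omega_t(\mathbf 1_t-c)$.

Stationarity in $B$ shows that some $\omega_t$ is positive. Stationarity in $c$ gives
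$$c_t=\frac{\omega_t}{\sum_s\omega_s},\qquad \pi=\sum_t\pi_t\,\Pi\mathbf 1_t .$$
Since $\|\mathbf 1_t-c\|^2=1+\|c\|^2-2c_t$, a target with $\omega_t=0$ would be a farthest target from $c$. It would then be outside the ball, a contradiction. Hence all $\omega_t$ and $c_t$ are positive.

The only positive coordinate of $\mathbf 1_t-c$ is the $t$-th. So the $\Pi\mathbf 1_t$ are distinct boundary points, and their weighted mean $\pi$ is interior. For uniform $\pi$, $c_s>c_t$ would make $\mathbf 1_s$ closer to $c$ than $\mathbf 1_t$. This gives $\omega_s<\omega_t$, a contradiction. ∎

## 3 Every task has one function vector, whatever the pattern of ambiguity

An ambiguous example can still be strong evidence for one task. To measure this, take an ambiguous $e$ and a set $D$ of ambiguous examples. Let $A(e,D)$ be the event that the context contains $e$ and uses only examples in $D\cup\{e\}$. Define
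$$\rho_t(e)=\max_D\Pr[T=t\mid A(e,D)],\qquad \rho_t=\max_{e\text{ ambiguous}}\rho_t(e),$$
with $\rho_t=0$ if no example is ambiguous. These numbers depend only on the data. They are below one, because the context $(e)$ occurs under at least two tasks.

A task is *fit exactly* if one of its resolved contexts has zero error at some separating query.

**Theorem 3.** Take a nonconstant optimum of sufficient width. Let $t$ be a task with $m_t>0$ that is not fit exactly. There is a vector $v_t$ of norm $R$ such that the following hold at every separating query $q$.

1. Every unambiguous example of $t$ has value $v_t$, and every resolved context $p$ of $t$ has $z(p,q)=v_t$. Moreover, $v_t$ is the unique minimizer of $\ell_t(\phi(q,\cdot))$ on $\mathbb B$.
2. An ambiguous example $e$ receives zero attention in all resolved contexts of $t$, unless $\psi(e)=v_t$. This exception requires
$$\rho_t(e)\ \ge\ o_t-\max_{s\ne t}o_s,$$
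where $o$ is the distribution predicted from $v_t$.
3. If $\kappa\le\delta m_t(1-\rho_t)^{4/3}/8$, there are no exceptions, and the top answer predicted from $v_t$ is $F_t(q)$.

Under cross-entropy, no task is fit exactly. Under squared error, there is $\varepsilon_0=\varepsilon_0(\pi,\delta,\kappa)>0$ such that no task is fit exactly when $\Pr[p\text{ is unresolved}]<\varepsilon_0$.

The exception in item 2 can occur (Appendix A).

*Proof.* The idea is to test the optimum against models with one extra dimension. Moving values by $\theta$ in a new direction costs $O(\theta^2)$ in norm penalty. If item 1 or 2 failed, such a move would let the error fall by an amount of order $\theta$.

Fix $q$. By Lemma 1(c), we may assume that all separating queries use its attention and its readout, which we write as $\phi$.

**Step 1: resolved contexts receive a best possible aggregate.** For each task $s$, let $\ell_s^*$ be the minimum of $\ell_s\circ\phi$ on $\mathbb B$, and let $M_s$ be the set of minimizers. Choose any points $v_s\in M_s$. The *collapsed model* gives each unambiguous example of $s$ the value $v_s$ and a rank above all ambiguous examples. Nothing else changes.

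Unresolved contexts keep their aggregates. Every resolved context of $s$ now has aggregate $v_s$, and the penalty has not increased. So the collapsed model is also an optimum, with the same $R$. It follows that in the original model, every resolved context of $s$ already had its aggregate in $M_s$. In particular, $\ell_t^*>0$.

This step works at any width. The collapsed model has at most $K+N$ distinct values. Subtracting the point of their affine hull nearest to the origin does not increase their norms, and puts them in a subspace of dimension at most $K+N-1$. This proves the width bound of Section 2.3.

**Step 2: $M_t$ is a single point of norm $R$.** Otherwise there are $v,v'\in M_t$, possibly equal, whose midpoint $\bar v$ has norm less than $R$. Put
$$h=\sqrt{R^2-\|\bar v\|^2}>0,\qquad \bar f=\tfrac12\big(\phi(v)+\phi(v')\big).$$
The parallelogram law gives $h\ge\|v-v'\|/2$. For every $z\in\mathbb B$,
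$$\|\bar f-\phi(z)\|^2\le\tfrac{L^2}{2}\big(\|v-z\|^2+\|v'-z\|^2\big)\le L^2\big(\|\bar v-z\|^2+h^2\big).\tag{1}$$

Start from a collapsed model and let $\theta\ge0$. Give the unambiguous examples of $t$ the value $(\bar v,h)\in\mathbb R^{d+1}$, and append the coordinate $-\theta$ to all other values. The norm penalty rises by at most $\tau\theta^2$.

Resolved contexts of $t$ now have aggregate $(\bar v,h)$. Every other aggregate has the form $(z,-\theta)$, and there we keep the prediction $\phi(z)$. By convexity in $\theta$ and the bound $\|\bar v-z\|^2+h^2\le5R^2$,
$$\sqrt{\|\bar v-z\|^2+(h+\theta)^2}\ \ge\ \sqrt{\|\bar v-z\|^2+h^2}+\frac{\theta h}{3R}.$$
By (1), we may therefore assign to $(\bar v,h)$ any output within distance $L\theta h/(3R)$ of $\bar f$, without raising $L$.

Convexity gives $\ell_t(\bar f)\le\ell_t^*$. If this inequality is strict, $\theta=0$ lowers the loss. If it is an equality, then $\ell_t(\bar f)>0$, so $\nabla\ell_t(\bar f)\ne0$. A step against the gradient lowers the error by an amount of order $\theta$, which exceeds $\tau\theta^2$ for small $\theta$. Both cases contradict sufficiency of the width.

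Thus $M_t=\{v_t\}$ with $\|v_t\|=R$. One-shot contexts show that $v_t=\psi(e)$ for every unambiguous example $e$ of $t$, so $v_t$ does not depend on $q$. This proves item 1.

Since $v_t$ is an extreme point of $\mathbb B$, every example with positive attention in a resolved context of $t$ has value $v_t$. This is the first claim of item 2.

**Step 3: only strong evidence can share the value $v_t$.** Suppose that $e$ is ambiguous and $\psi(e)=v_t$. Put $f=\phi(v_t)$ and $g=\nabla\ell_t(f)$. For $z\in\mathbb B\setminus\{v_t\}$,
$$\|\phi(z)-f\|=L\|z-v_t\|\quad\Longrightarrow\quad\langle g,\phi(z)-f\rangle\ge0.\tag{2}$$
Indeed, equality in the Lipschitz bound forces $\phi$ to be affine on the segment from $v_t$ to $z$, and $v_t$ minimizes $\ell_t\circ\phi$ on that segment.

Work in the collapsed model. Let $A$ be the event that copies of $e$ receive all the attention. Then $A=A(e,D)$, where $D$ consists of the examples ranked below $e$. There are finitely many contexts, so outside $A$ the copies of $e$ receive total attention at most $1-\beta$ for some $\beta>0$.

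Append the coordinate $\theta\|g\|/(L\beta)$ to $\psi(e)$, and zero to all other values. Change the prediction to $f+\theta g$ on $A$, and keep it elsewhere. Distances between aggregates have not decreased. So we need only check the Lipschitz bound between a context in $A$ and one outside $A$. Let $z$ be the old aggregate of the latter.

- If $z=v_t$, the new distance is at least $\theta\|g\|/L$, and the predictions differ by $\theta\|g\|$.
- If $\|\phi(z)-f\|<L\|z-v_t\|$, the bound still holds for small $\theta$.
- In the remaining case, $z\ne v_t$ and (2) gives $\|f+\theta g-\phi(z)\|^2\le L^2\|z-v_t\|^2+\theta^2\|g\|^2$.

Hence both $L$ and $R^2$ rise by $O(\theta^2)$. By optimality, the derivative of the expected error at $\theta=0$ is nonnegative. With $b_s=\Pr[T=s\mid A]$, this means
$$0\le\langle o-b,\ o-\mathbf 1_t\rangle=(b_t-o_t)(1-o_t)+\sum_{s\ne t}o_s(o_s-b_s)\le(1-o_t)\Big(b_t-o_t+\max_{s\ne t}o_s\Big).$$
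Since $o_t<1$ and $b_t\le\rho_t(e)$, item 2 follows.

**Step 4: weak regularization forces a large margin.** Let $f=\phi(v_t)$, take any output $f'$, and put $\Delta=\|f'-f\|$. In the collapsed model, append $h=\sqrt{4B\Delta+\Delta^2}/L$ to the values of the unambiguous examples of $t$, and zero to all others. Predict $f'$ at $(v_t,h)$ and $\phi(z)$ at $(z,0)$. This is $L$-Lipschitz, because for $z\in\mathbb B$,
$$\|f'-\phi(z)\|^2\le(\Delta+L\|v_t-z\|)^2\le L^2(\|v_t-z\|^2+h^2).$$
The new product $LR$ is at most $B+2\Delta$. Lemma 1(b) and subadditivity of $x^{2/3}$ give
$$\delta m_t\big(\ell_t(f)-\ell_t(f')\big)\le\kappa(2\Delta)^{2/3}.\tag{3}$$

For squared error, take $f'=\mathbf 1_t$. The error falls by $\Delta^2$, and $1-o_t\le\Delta$. For cross-entropy, take $f'=f+(\log2)\mathbf 1_t$. The error falls by $-\log(1-(1-o_t)/2)\ge(1-o_t)/2$. In both cases,
$$(1-o_t)^{4/3}\le\frac{3\kappa}{\delta m_t}.\tag{4}$$
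Since $3/8<2^{-4/3}$, the hypothesis of item 3 gives $1-o_t<(1-\rho_t)/2$. The margin is at least $1-2(1-o_t)$, so it exceeds $\rho_t\ge0$. This proves item 3.

**Step 5: excluding exact fits.** Cross-entropy is always positive at a separating query. For squared error, let $\varepsilon=\Pr[p\text{ is unresolved}]$, and take a minimizer $(c^*,B^*)$ of $J_\delta$ with projection $\Pi$. Give the unambiguous examples of each task $s$ the value $\Pi\mathbf 1_s-c^*$ and top rank. Give ambiguous examples the value zero, and use the readout $c^*+z$. Unresolved contexts have error at most $2$. After rescaling, the loss is at most $\min J_\delta+2\varepsilon$.

Our optimum has loss at least $J_\delta(\phi(0),B)$. If a task is fit exactly, $\operatorname{Ball}(\phi(0),B)$ contains a target. The pairs $(c,B)$ whose ball contains a target form a closed set, which contains no minimizer by Lemma 2. By coercivity, $J_\delta\ge\min J_\delta+2\varepsilon_0$ on this set for some $\varepsilon_0>0$. An exact fit therefore requires $\varepsilon\ge\varepsilon_0$. ∎

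For ordinary prompts, the condition in item 3 is uniform in the prompt length and in how the tasks overlap.

**Corollary 4.** Suppose that the prior is uniform and the labels are noiseless. Independently of the task, draw a length uniformly from $\{1,\dots,n\}$ and then i.i.d. inputs. Suppose that under each task, an example is unambiguous with probability at least $\gamma>0$. If the width is sufficient and
$$\kappa\le\frac{\delta\gamma^4}{21K},$$
then at separating queries every optimum has one FV per task, answers all resolved contexts correctly, and gives their ambiguous examples zero attention. This holds for all $n$ under cross-entropy, and for $n>1/(\gamma\varepsilon_0)$ under squared error.

*Proof.* We have $m_t\ge\gamma/K$ and $\Pr[p\text{ is unresolved}]\le1/(\gamma n)$. If the input of an ambiguous example $e$ has probability $\mu$, then
$$\Pr[A(e,D)\mid T=t]\le\frac1n\sum_{k\ge1}k\mu(1-\gamma)^{k-1}=\frac{\mu}{n\gamma^2}.$$
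Under any task in $C(e)\setminus\{t\}$, the same event has probability at least $\mu/n$. So $1-\rho_t\ge\gamma^2/2$. Since $8\cdot2^{4/3}<21$, the condition of item 3 holds.

It remains to exclude a constant optimum, which would predict $o=\pi$. Giving the unambiguous examples of $t$ top rank and their own value moves their prediction by $\Delta$ with $LR\le\Delta$. So (3) and (4) would hold. They force $o_t>1/2$, contradicting $o_t=1/K$. ∎

## 4 Under nested ambiguity, the optimum is a clipped posterior

We next find the optimum when the tasks form a hierarchy. Write $b_p=\Pr[T=\cdot\mid p]$ and
$$J(c,B)=\delta\,\mathbb E\operatorname{dist}\big(b_p,\operatorname{Ball}(c,B)\big)^2+\kappa B^{2/3}.$$

**Theorem 5.** Use squared error. Suppose that the labels are noiseless, the input sequence is independent of the task, and any two sets $C(e)$ are nested or disjoint. Let $d\ge K-1$.

1. The width is sufficient. At each separating query, every optimum predicts the projection of $b_p$ onto a ball that minimizes $J$.
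2. Suppose also that each $C(e)$ is a singleton or contains all tasks, and that $u=\Pr[p\text{ is resolved}]>0$. For every prior and all $\tau,\eta$, every nonconstant optimum satisfies item 1 of Theorem 3 for all tasks, with distinct FVs. At separating queries, ambiguous examples in resolved contexts receive zero attention.
3. Suppose in addition that $\pi$ is uniform, and put
$$\chi=\frac{4\tau\eta^2}{(\delta u)^3(1-1/K)^2}.$$
All optima are constant if $\chi>1$, and all are nonconstant if $\chi<1$. In the latter case the FVs form a regular simplex centered at zero. At separating queries, $\phi(q,v_t)=\pi+\sigma(\mathbf 1_t-\pi)$, where $\sigma\in(\frac12,1)$ solves $\sigma(1-\sigma)^3=\chi/16$.

*Proof.* We bound the loss from below through $J$, and attain the bound by ranking examples by how many tasks they exclude.

Let $V=\mathbb E\|b_p-\mathbf 1_T\|^2$. The bias–variance decomposition and Lemma 1(b) give, at any width,
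$$\mathcal L\ge\delta V+\mathbb E\big[J(\phi(q,0),B)\mid q\text{ separating}\big]\ge\delta V+\min J.\tag{5}$$
Choose a minimizer $(c,B)$ with $\sum_tc_t=1$. One exists because projecting $c$ onto this hyperplane does not increase its distance from any $b_p$. Let $\Pi$ be the projection onto its ball. Use the values $\psi(e)=\Pi b_{(e)}-c$, which span at most $K-1$ dimensions, the readout $c+z$, and the ranks $-|C(e)|$.

The sets $C(e_i)$ in a context all contain $T$, so they are nested. The posterior is $\pi$ conditioned on the smallest of them. Hence this model predicts $\Pi b_p$, and it attains (5) after rescaling. Every optimum must then attain equality in (5), which proves item 1.

In item 2, whether an example is unambiguous depends only on its input. Therefore
$$J(c,B)=J_{\delta u}(c,B)+\delta(1-u)\operatorname{dist}\big(\pi,\operatorname{Ball}(c,B)\big)^2.$$
By Lemma 2, the last term vanishes at every minimizer of $J_{\delta u}$. So the two objectives have the same minimizers. No task is fit exactly, and Theorem 3 applies. The outputs $\phi(q,v_t)=\Pi\mathbf 1_t$ are distinct boundary points of the ball. An ambiguous $e$ has $\phi(q,\psi(e))=\pi$, an interior point. Thus $\psi(e)\ne v_t$, which proves item 2.

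For item 3, put $r^2=1-1/K$ and $B=\sigma r$. By Lemma 2, $c=\pi$ and $\sigma<1$. It remains to minimize
$$\delta ur^2(1-\sigma)^2+\kappa(r\sigma)^{2/3}.$$
A positive $\sigma$ beats zero exactly when $\kappa r^{2/3}<\delta ur^2\sigma^{1/3}(2-\sigma)$. The right side is largest at $\sigma=1/2$, and cubing gives the threshold $\chi=1$. Stationarity gives $\sigma(1-\sigma)^3=\chi/16$. The minimum is at the larger root in $(0,1)$, which exceeds $1/2$ when $\chi<1$.

The outputs of two tasks are $\sqrt2\sigma$ apart, so $\|v_s-v_t\|^2\ge2\sigma^2/L^2=2R^2K/(K-1)$. Summing over pairs gives
$$K^2R^2\le\sum_{s<t}\|v_s-v_t\|^2=K^2R^2-\Big\|\sum_tv_t\Big\|^2.$$
So every pairwise bound is tight, and the FVs sum to zero. ∎

For $K=2$, item 2 gives the theorem of Wang et al. for every $d\ge1$. In their $\pm1$ scaling, item 3 says that all optima beat chance if $4\tau\eta^2<(\delta u)^3$, and none does if $4\tau\eta^2>(\delta u)^3$.

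## 5 Under noise, attention leaves the interior of the posterior polytope

Noise can make every example possible under every task. We then compare examples through their one-shot posteriors. Call $e_0$ *interior* if $b_{(e_0)}$ lies in the relative interior of the convex hull of all the $b_{(e)}$.

For two tasks with different example distributions, every example is interior except those with the largest or smallest likelihood ratio. In particular, the ambiguous examples of Wang et al. are interior if labels are flipped with a probability in $(0,\frac12)$.

**Theorem 6.** Let the length be uniform on $\{1,\dots,n\}$ and independent of the task. Given task $t$, let the examples be i.i.d. from a law $P_t$, where $P_t(e)\ge\gamma>0$ for all $t$ and $e$. Let $e_0$ be interior. There are constants $C,n_0$, independent of $n$ and $d$, with the following property for either error. For $n\ge n_0$, at every nonconstant optimum and every separating query:

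1. The example $e_0$ is below the top rank, or its logit is at least $\log(n/C)$ below the largest top-rank logit.
2. The expected total attention on copies of $e_0$ lies between $\gamma/n$ and $C/n$.

Copies of $e_0$ make up an expected fraction at least $\gamma$ of the context. The theorem needs no assumption on width.

*Proof.* We distribute the weight and value of $e_0$ among all examples. This barely changes the aggregates of long contexts, but pulls all values into a smaller ball.

Fix the query and apply Lemma 1(c). Comparison with the uniform prediction gives $R\le R_0:=\sqrt{(\log K)/\tau}$. Let $w_e$ be proportional to $\exp\alpha(q,e)$ on the top rank and zero elsewhere. Normalize so that the largest weight is $w_{e_*}=1$, and write $w_0=w_{e_0}$. We first bound $w_0$, assuming it is positive.

A relative interior point of a finite convex hull is a strictly positive convex combination of all the generating points. By Bayes' rule, there are therefore $\lambda_e>0$ with
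$$P_t(e_0)=\sum_e\lambda_eP_t(e)\quad\text{for all }t.\tag{6}$$
Here $\lambda_e\le1/\gamma$ and $\lambda:=\min_e\lambda_e\le\lambda_{e_0}\le1$. Define a model with a single rank by
$$w'_e=w_e\mathbb I[e\ne e_0]+\lambda_ew_0,\qquad w'_e\psi'(e)=w_e\mathbb I[e\ne e_0]\,\psi(e)+\lambda_ew_0\,\psi(e_0).$$

Each $\psi'(e)$ is a convex combination in which $\psi(e_0)$ has weight at least $\theta=\lambda w_0/2$. So all new values lie in $\theta\psi(e_0)+(1-\theta)\mathbb B$. Translating the values and the readout together saves at least
$$\tau R^2\theta=\eta L\lambda w_0/4\tag{7}$$
in penalty, by Lemma 1(b).

We now bound the change in error. Condition on the task and on the length $k$. Let $k_e$ count the copies of $e$, and put $k_*=k_{e_*}$ and $\xi=\sum_e\lambda_ek_e-k_{e_0}$. Before translation, the numerator and denominator of the aggregate change by $w_0\xi\psi(e_0)$ and $w_0\xi$. If $k_*\ge1$, the old and new aggregates therefore satisfy
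$$z'-z=\frac{w_0\xi\,(\psi(e_0)-z')}{\sum_ek_ew_e},\qquad\text{so}\qquad\|z'-z\|\le\frac{2Rw_0|\xi|}{k_*}.$$

By (6), $\xi$ is a sum of $k$ independent centered terms bounded by $1/\gamma$. Hence $\mathbb E\xi^2\le k/\gamma^2$. Since $k_*$ is binomial with success probability at least $\gamma$,
$$\mathbb E\big[k_*^{-2};\,k_*\ge1\big]\le\mathbb E\frac{6}{(k_*+1)(k_*+2)}\le\frac6{(k\gamma)^2}.\tag{8}$$
The event $k_*=0$ has probability at most $(1-\gamma)^k$, and there $\|z'-z\|\le2R$. Cauchy–Schwarz and averaging over $k$ give
$$\mathbb E\|z'-z\|\le2R_0\Big(\frac{5w_0}{\gamma^2\sqrt n}+\frac1{\gamma n}\Big).$$

Cross-entropy is $3$-Lipschitz, and so is squared error on the simplex. By optimality, the saving (7) is at most $3L\,\mathbb E\|z'-z\|$. Thus
$$\frac{\eta\lambda w_0}{4}\le\frac{30R_0w_0}{\gamma^2\sqrt n}+\frac{6R_0}{\gamma n}.$$
For $\sqrt n\ge240R_0/(\eta\lambda\gamma^2)$, this yields $w_0\le48R_0/(\eta\lambda\gamma n)$, which proves item 1.

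When $k_*\ge1$, the attention on $e_0$ is at most $w_0k/k_*$. By (8), its overall expectation is at most $\sqrt6\,w_0/\gamma+1/(\gamma n)$. The context $(e_0)$ alone contributes at least $\gamma/n$. This proves item 2. ∎

## 6 What happens when tasks agree only partly on the query?

With three tasks, a query can be neither separating nor trivial. Different queries may then favor different arrangements of the values.

Take three equally likely tasks on two inputs $\mathsf a,\mathsf b$, with
$$F_t(\mathsf a)=t,\qquad F_1(\mathsf b)=1,\qquad F_2(\mathsf b)=F_3(\mathsf b)=2.$$
Demonstration inputs and queries are independent and uniform, labels are noiseless, and the length is uniform on $\{1,\dots,n\}$. The only ambiguous example is $(\mathsf b,2)$. Let $p_t=\big((\mathsf a,t),(\mathsf b,F_t(\mathsf b))\big)$.

**Proposition 7.** Use squared error, and fix $d\ge2$, $\varepsilon>0$, and $\tau,\eta$ with $\kappa=1/2$. For all large $n$, every optimum has both of the following properties.

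1. At some query, the ambiguous example receives attention above $1-\varepsilon$ in $p_2$ or $p_3$.
2. For some $j\in\{2,3\}$, $z(p_j,\mathsf a)\ne z(p_j,\mathsf b)$.

*Proof.* Suppose that one property fails for a sequence of optima with $n\to\infty$. Let $\omega_{q,t}$ be the attention on $(\mathsf a,t)$ in $p_t$, and put $z_{q,t}=z(p_t,q)$ and $f_{q,t}=\phi(q,z_{q,t})$. Pass to a subsequence on which these quantities, $\psi$, $R$ and $L$ converge.

If a fraction $x\in(0,1)$ of a context has input $\mathsf a$, those examples receive total attention $x\omega/(x\omega+(1-x)(1-\omega))$, where $\omega=\omega_{q,t}$. This tends to $\omega$ as $x\to1/2$, uniformly in $\omega\in[0,1]$. By the law of large numbers, the limiting error is that of the limiting outputs $f_{q,t}$. From now on, all symbols denote limits.

At query $\mathsf a$, the targets have standard deviation $r=\sqrt{2/3}$. The outputs have standard deviation at most $L$ times that of the $z_{\mathsf a,t}$, hence at most $B$. So the error is at least $(r-B)_+^2$. For $0<B<r$, equality requires that the three $z_{\mathsf a,t}$ have norm $R$ and sum to zero. They are then distinct.

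At query $\mathsf b$, the error is the average over $j\in\{2,3\}$ of
$$\tfrac13\|f_{\mathsf b,1}-\mathbf 1_1\|^2+\tfrac23\|f_{\mathsf b,j}-\mathbf 1_2\|^2\ \ge\ \tfrac29\big(\sqrt2-L\|z_{\mathsf b,1}-z_{\mathsf b,j}\|\big)_+^2.$$
So it is at least $\frac29(\sqrt2-2B)_+^2$. For $0<B<1/\sqrt2$, equality requires $z_{\mathsf b,2}=z_{\mathsf b,3}=-z_{\mathsf b,1}$, with norm $R$.

The limiting loss is therefore at least
$$G(B)=\tfrac12(r-B)_+^2+\tfrac19(\sqrt2-2B)_+^2+\tfrac12B^{2/3}.$$
We have $G(1/2)<0.4<G(0)$, and $G$ increases on $[1/\sqrt2,\infty)$. So its minimizers lie in $(0,1/\sqrt2)$.

The value $\min G$ is attained in the limit by giving top rank to examples whose input equals the query. Use an equilateral triangle of values for $\mathsf a$, antipodal values for $\mathsf b$, and affine readouts. Hence $B$ minimizes $G$, and both equality conditions hold.

In particular, $z_{\mathsf a,j}\ne z_{\mathsf b,j}$ for some $j\in\{2,3\}$. Both are extreme points of $\mathbb B$. If $\omega_{\mathsf a,j}$ and $\omega_{\mathsf b,j}$ were both positive, both points would equal $\psi(\mathsf a,j)$. So one of these weights is zero. Both properties thus hold eventually along the subsequence, a contradiction. ∎

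This failure uses the dependence of attention on the query. Removing that dependence restores the FVs.

**Proposition 8.** Allow any query distribution under which every two tasks disagree with positive probability. Restrict to models whose ranks and logits do not depend on the query, and take a nonconstant optimum of sufficient width in this class. Suppose that $m_t>0$ and that each resolved context of $t$ has positive error on average over queries, as it always does under cross-entropy.

Then all resolved contexts of $t$ have the same aggregate $v_t$, of norm $R$. There is also $\kappa_0>0$, depending only on the data and the choice of error, such that for $\kappa<\kappa_0$ their ambiguous examples receive zero attention.

*Proof.* Repeat Steps 1 and 2 of Theorem 3 with $\ell_t\circ\phi$ replaced by its average over queries. Inequality (1) holds for each readout separately, so each output may move independently. Positive average error gives a nonzero gradient at some query. This proves the first claim, and shows that every attended example has value $v_t$.

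A model's prediction depends only on $q$ and the empirical distribution of the context. Let $V^*$ be the infimum of the error over all predictors of this form. Each of them is realized with finite $B$, because equal logits and generic values give distinct aggregates to distinct empirical distributions. So the error of an optimum tends to $V^*$ as $\kappa\to0$, uniformly in $d$.

Suppose that $\psi(e)=v_t$ for an ambiguous $e$. Contexts consisting only of $e$ then get the same predictions as contexts consisting only of one unambiguous example of $t$. At some query, the conditional laws of the answer on these two events differ. Both errors are strictly proper scoring rules, so the error exceeds $V^*$ by a fixed positive amount. This is impossible for small $\kappa$. ∎

## 7 Discussion

**Implications for theory of ICL.** Function vectors in this model do not depend on the antipodal geometry of two tasks. Theorem 3 identifies a more general cause: while a task has positive error, any variation among its best aggregates can be traded for a better prediction. Each FV is therefore an extreme point of the value ball, and attention cannot mix a different value into it. The argument applies most broadly to cross-entropy, whose error never vanishes.

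**Informativeness and retrieval.** Wang et al. contrast attention to informative examples with attention to examples that resemble the query. Their objective can favor either. Theorems 3, 5 and 6 give selection by informativeness. In the example of Proposition 7, retrieval by the query is asymptotically optimal, and consistently preferring unambiguous examples is not.

## 8 Conclusion

We extended the two-task account of function vectors to many tasks, partial ambiguity and cross-entropy. We also found the sharp learning threshold in the original setting, a $\Theta(1/n)$ attention law under noise, and a three-task case in which the attention ordering reverses.

**Limitations and future directions.** (1) Outside the nested case, our guaranteed sufficient width grows with the number of ambiguous examples. (2) Under squared error, we do not describe all optima for tasks that are fit exactly. (3) Theorem 6 does not say which boundary examples receive attention. (4) We study global optima of one head, and do not address training dynamics or contextualization (Bakalova et al., 2025).

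## A FAQ

1. *Is every optimum of Wang et al. an optimum in the present sense?*

   Yes, after rescaling. At a separating query, map their scalar output $g$ to $(\frac{1+g}2,\frac{1-g}2)$. At a trivial query, map it to $1+(g-F_1(q))/\sqrt2$. With $(\tau,\eta)$ replaced by $(\tau/2,\eta/\sqrt2)$, this halves the objective. Outputs off the line $f_1+f_2=1$ do not help, by projection. Their logits $\pm\infty$ are two additional ranks. Our larger class has the same infimum, because finite logits approximate ranks and mollification approximates a Lipschitz readout without raising $L$.

2. *Why are trivial queries excluded from the conclusions?*

   A constant readout is optimal there, with arbitrary logits. The attention claim of the two-task theorem must also be read with this restriction.

3. *What if logits must be finite?*

   By the compactness argument in Lemma 1, every limit point of a minimizing sequence is an optimum. Attention that is zero at all optima therefore tends to zero along every minimizing sequence.

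4. *Can the exception in Theorem 3 occur?*

   Yes. Take two equally likely tasks and squared error. Under task 1, let the contexts $(e_1)$, $(e)$ and $(e_1,e)$ be equally likely. Under task 2, use $(e)$ with probability $\zeta$ and $(e_2)$ otherwise. Fix $\kappa$ small enough that the minimizers of $J_\delta$ have $B>0$.

   Bound (5) holds for any data. As $\zeta\to0$, minimizers of $J$ approach those of $J_\delta$, and $b_{(e)}\to\mathbf 1_1$. By Lemma 2, for small $\zeta$ the points $b_{(e)}$ and $\mathbf 1_1$ project to the same endpoint of the optimal interval on the line $f_1+f_2=1$. So (5) is attained with $\psi(e)=\psi(e_1)$, even when the ambiguous example $e$ outranks $e_1$.

## B Further Discussion of Related Work

**(1) Function vectors.** The model, the objective, and the use of one-shot prompts to identify values are due to Wang et al. (2026). Theorem 5 follows their strategy of attaining a lower bound. Bu et al. (2025) and Dong et al. (2026) derive task vectors in models of factual recall and linear attention. Gibson et al. (2026) study task recognition circuits for Markov chains. Yan et al. (2026) show that posterior-aligned mixtures of task vectors can implement Bayesian prediction, and test this geometry empirically. These works address different models from the regularized objective studied here.

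**(2) Token selection.** Tarzanagh et al. (2023a) and Wu et al. (2025) prove that gradient training selects important tokens, mainly for linear prediction heads. Tarzanagh et al. (2023b) show that nonlinear heads can favor mixtures of tokens. We optimize attention, values and an arbitrary Lipschitz readout jointly.

**(3) Neural collapse.** Collapse to one vector per class, and the simplex geometry, are familiar from Papyan et al. (2020) and from unconstrained feature models with linear classifiers (Mixon et al., 2020; Hong and Ling, 2023). Here the readout is nonlinear, and the features of different contexts are tied together by attention.

**(4) Proof ideas.** Testing optimality in an extra dimension is in the spirit of Burer and Monteiro (2003). The redistribution in Theorem 6 resembles Blackwell's (1953) comparison of experiments and Elfving's (1952) removal of interior design points.
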